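# COST-AWARE ADVERSARIAL OPTIMIZATION: SLIGHTLY TIGHTER ERROR BARS ARE AS GOOD AS CLAIRVOYANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study cost-aware adversarial identification when a candidate's score is a sum of contributions from $n$ separately evaluated arms. Examples are tuning over several datasets and any combinatorial problem with a linear objective. Evaluations shrink error bars adversarially, at costs that are not known in advance. Against a clairvoyant who knows all costs and outcomes, a loss of order $n$ is unavoidable. We prove that it disappears if the clairvoyant must pad each error bar by a fraction $\delta$ of its length. One deterministic algorithm pays at most $1+1/\delta$ times the clairvoyant's cost, for every problem, every instance and every $\delta>0$ at once. This ratio is exactly optimal among deterministic algorithms, as is its extension to approximate answers. Without padding, the same algorithm is instance optimal up to a constant under power-law convergence. Finally, for best arm identification without error bars, we find the exact overhead for every cost vector. It shows that the logarithmic factor of Ivkin et al. (2021) is necessary.

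## 1 INTRODUCTION

Multi-fidelity hyperparameter optimization saves money by evaluating each configuration only as accurately as the final choice requires. Ivkin et al. (2021) modeled it as adversarial best arm identification with arm-dependent costs. Their algorithm need not know the costs in advance, and it comes within a logarithmic factor of an instance-dependent benchmark. This raises a general question: how close can a player who foresees neither costs nor learning curves come to one who foresees both?

The question is hardest when scores are sums. A configuration may be judged on several datasets, or an architecture on several separately trained blocks. The player must then decide which terms to refine, without knowing which will be cheap or informative. Even with valid error bars and unit costs, the best competitive ratio for comparing sums is linear in the number of arms (Erlebach et al., 2016). The same barrier holds for aggregating ranked lists (Fagin et al., 2003). Megow & Schlöter (2023) bypass it for set selection by assuming independent random values.

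We show that an arbitrarily small handicap on the clairvoyant removes the dependence on $n$, with no assumption on costs, outcomes or the set of candidates. Our algorithm, Cost-Aware Equilibrium Spending (Algorithm 1), lets two candidates challenge each other in a game. It funds each arm in proportion to its share of the uncertainty between them at equilibrium. Its ratio is $1+1/\delta$ (Theorem 2.7). No deterministic algorithm does better, and zero-error randomization saves at most an additive $1$ (Theorem 2.3). To our knowledge, this is the first adversarial guarantee for general sums whose ratio is independent of the problem size. Section 3 derives two guarantees with no handicap. Section 4 settles the original problem of Ivkin et al., in which no error bars are available.

> **Input:** candidates $V$, initial uncertainty sets, tolerance $\epsilon\ge0$.
> **Repeat:**
> 1. Compute a balanced distribution $\pi$ over pairs $(a,b)$ of candidates (Definition 2.4). Let $D=\mathbb E_\pi\, d(a,b)$.
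> 2. If $D\le2\epsilon$, draw $(a,b)\sim\pi$ and **return** $a$ or $b$ with equal probability.
> 3. Give each arm $i$ the share $\mathbb E_\pi\, d_i(a,b)/D$ of all spending, until some arm reaches a new fidelity.

**Algorithm 1:** Cost-Aware Equilibrium Spending

## 2 COST-AWARE EQUILIBRIUM SPENDING

There are $n$ arms and a finite set $V$ of candidates. Arm $i$ holds an unknown function $f_i\in\mathbb R^V$, and the player wants to maximize $f=\sum_i f_i$. The regret of $v$ is $\max_u f(u)-f(v)$. For each arm, an adversary fixes compact *uncertainty sets* containing $f_i$, and cumulative costs:
$$\mathbb R^V\supseteq P_i^0\supseteq P_i^1\supseteq\cdots,\qquad 0=C_i(0)<C_i(1)<\cdots\to\infty .$$
The player initially sees only the sets $P_i^0$. It may split its spending among the arms in any proportion, as a scheduler splits a machine. When its total spending on arm $i$ reaches $C_i(t)$, the arm reaches *fidelity* $t$ and $P_i^t$ is revealed. On stopping, the player outputs a distribution over $V$. It is *$\epsilon$-correct* if this distribution always has expected regret at most $\epsilon$.

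The main example is the *interval model*. Here $V\subset\mathbb R^n$, $f_i(v)=\mu_iv_i$, and each fidelity gives an interval $[\ell_i,r_i]$ containing $\mu_i$. Unit vectors give best arm identification. Other choices of $V$ give paths, matchings or knapsacks. In the general model an arm can also be a sorted list of scores read from the top, or an agent who gradually reveals a utility function.

**Definition 2.1.** *The $\delta$-padding of a set $P$ is $P+\delta(P-P)$. A fidelity vector $t$ is a $(\delta,\tau)$-certificate for a candidate $v^*$ if*
$$\sum_i\big(g_i(u)-g_i(v^*)\big)\le\tau$$
*for all $u\in V$ and all choices of $g_i$ in the $\delta$-padding of $P_i^{t_i}$. Let $\mathrm{OPT}(\delta,\tau)$ be the least cost $\sum_iC_i(t_i)$ of such a certificate for any candidate. Write $\mathrm{OPT}(\delta)=\mathrm{OPT}(\delta,0)$.*

Padding an interval extends each end by $\delta$ times its length. We first state the lower bounds.

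**Observation 2.2.** *A $0$-correct player pays at least $\mathrm{OPT}(0)$ on every instance.*

*Proof.* Suppose it stops at fidelities $t$. Any choice of $g_i\in P_i^{t_i}$ is the truth in some instance with the same history. So each candidate in the support of the output is optimal for all such choices, and $t$ is a $(0,0)$-certificate. □

A clairvoyant can pay exactly $\mathrm{OPT}(0)$. The next theorem, proved in Appendix B, limits how close a player can come.

**Theorem 2.3.** *The following hold already in the interval model.*

*(a) Let $\delta>0$ and $\epsilon,\theta\ge0$, with $\theta=0$ if $\epsilon=0$. Suppose that an $\epsilon$-correct player spends deterministically and always pays at most $\rho\cdot\mathrm{OPT}(\delta,\theta\epsilon)$, for a constant $\rho$. Then $\theta<\delta$ and $\rho\ge\frac{1+\delta}{\delta-\theta}$. This is true even if every fidelity step is known to cost $1$.*

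*(b) Let $\delta\ge0$ and $(n-1)\delta<1$. Suppose that a randomized player returns a suboptimal candidate with probability at most $\beta$ on every instance. Then on some instance with $n$ uncertain arms its expected cost is at least $(1-2\beta)\,n\cdot\mathrm{OPT}(\delta)$.*

For $\delta=0$, part (b) is the linear barrier. For $\delta>0$ and $\beta=0$, it gives the lower bound $\lceil1/\delta\rceil$. We now define the quantities used by Algorithm 1.

**Definition 2.4.** *For the current uncertainty sets $P_i$, let*
$$h_i(u,v)=\max_{g\in P_i}\big(g(u)-g(v)\big),\qquad d_i(u,v)=h_i(u,v)+h_i(v,u).$$
*Put $h=\sum_ih_i$, $d=\sum_id_i$, and $d_F=\sum_{i\in F}d_i$ for a set $F$ of arms. A distribution $\pi$ over pairs $(a,b)\in V^2$ is balanced if*
$$\mathbb E_\pi\big[h(v,a)+h(v,b)\big]\le \mathbb E_\pi\, d(a,b)\qquad\text{for all }v\in V. \tag{1}$$

Thus $h(u,v)$ is the largest margin by which $u$ could still beat $v$, and $d_i(u,v)$ is the uncertainty that arm $i$ adds to this comparison. Each $h_i$ obeys the triangle inequality and vanishes on the diagonal, so each $d_i$ is a pseudometric.

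**Lemma 2.5.** *A balanced distribution always exists, and Algorithm 1 is $\epsilon$-correct.*

*Proof.* Consider the game in which one side picks $a$ and earns $h(a,b)$, while the other picks $b$ and earns $h(b,a)$. Every finite game has a mixed equilibrium (Nash, 1951). At an equilibrium, every $v$ satisfies $\mathbb E\,h(v,b)\le\mathbb E\,h(a,b)$ and $\mathbb E\,h(v,a)\le\mathbb E\,h(b,a)$. Adding these gives (1).

For correctness, apply (1) to a maximizer $v$ of $f$. The expected regret of the output is at most $\frac12\mathbb E[h(v,a)+h(v,b)]\le D/2\le\epsilon$. □

Fix a certificate $t^*$. Call arm $i$ *paid up* once its fidelity is at least $t_i^*$. Only money spent on paid-up arms is wasted, and the next lemma shows that these arms carry little uncertainty.

**Lemma 2.6.** *Let $t^*$ be a $(\delta,\tau)$-certificate for $v^*$. At any moment, the set $F$ of paid-up arms satisfies*
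$$(1+\delta)\,d_F(v^*,u)\le h(v^*,u)+\tau\qquad\text{for all }u\in V .$$

*Proof.* Fix $u$. For each arm we choose a function $g_i$ in the padding of $P_i^{t_i^*}$.

If $i\in F$, the current set $P_i$ lies inside $P_i^{t_i^*}$. Let $g^+$ and $g^-$ maximize and minimize $g(u)-g(v^*)$ over $P_i$, and take $g_i=g^++\delta(g^+-g^-)$. Then
$$g_i(u)-g_i(v^*)=h_i(u,v^*)+\delta\, d_i(v^*,u)=(1+\delta)\,d_i(v^*,u)-h_i(v^*,u).$$
If $i\notin F$, take $g_i=f_i$. Since $f_i\in P_i$, we have $g_i(u)-g_i(v^*)\ge-h_i(v^*,u)$.

Summing over the arms and using Definition 2.1 gives $(1+\delta)d_F(v^*,u)-h(v^*,u)\le\tau$. □

**Theorem 2.7.** *On every instance, and for all $\delta>\theta\ge0$ simultaneously, Algorithm 1 pays at most*
$$\frac{1+\delta}{\delta-\theta}\cdot\mathrm{OPT}(\delta,\theta\epsilon).$$
*In particular, with $\epsilon=0$ it returns an optimal candidate at cost at most*
$$\inf_{\delta>0}\Big(1+\frac1\delta\Big)\,\mathrm{OPT}(\delta).$$

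*Proof.* Let $t^*$ be a cheapest $(\delta,\theta\epsilon)$-certificate, and let $v^*$ be its candidate. Whenever the algorithm is spending, $D>2\epsilon$. The triangle inequality, Lemma 2.6 and (1) give
$$
\begin{aligned}
(1+\delta)\,\mathbb E\,d_F(a,b)&\le(1+\delta)\,\mathbb E\big[d_F(v^*,a)+d_F(v^*,b)\big]\\
&\le\mathbb E\big[h(v^*,a)+h(v^*,b)\big]+2\theta\epsilon\\
&\le(1+\theta)D .
\end{aligned}
$$
So paid-up arms receive at most the share $\frac{1+\theta}{1+\delta}$, and the other arms receive at least $\frac{\delta-\theta}{1+\delta}$. Arm $i$ can receive at most $C_i(t_i^*)$ before it is paid up. Hence the total spending $B$ always satisfies
$$\frac{\delta-\theta}{1+\delta}\,B\le\sum_iC_i(t_i^*).$$
Only finitely many fidelities are reached within this budget, so the algorithm stops. □

By Theorem 2.3(a), this ratio is optimal for every $\delta$ and $\theta$. The spending rule does not use $\epsilon$, so one run serves all tolerances.

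Condition (1) is a linear program in $\pi$, which suffices when $V$ is listed explicitly. The next proposition, proved in Appendix B, gives simpler rules for intervals.

**Proposition 2.8.** *In the interval model, let $x_i$ be the midpoint and $w_i$ the length of the current interval of arm $i$.*

*(a) A single pair $(a,b)$ maximizing $\langle x,a+b\rangle+\frac12d(a,b)$ is balanced. When $D\le2\epsilon$, the player can identify a member of the pair with regret at most $\epsilon$, so the output needs no randomness.*

*(b) Let $V\subseteq\{0,1\}^n$, and let $q$ maximize the concave function $\sum_i(r_iq_i-\frac12w_iq_i^2)$ over the convex hull of $V$. Then some balanced distribution has $\mathbb E\,d_i(a,b)=2w_iq_i(1-q_i)$ for all $i$.*

*(c) Let $V\subseteq\{0,1\}^n$. Choose $a$ to maximize $\langle x,a\rangle$ and then $b$ to maximize $h(b,a)$. Return $a$ if $h(b,a)=0$, and otherwise spend in proportion to $d_i(a,b)$. This variant makes two linear optimizations over $V$ per step, is $0$-correct, and pays at most $2(1+1/\delta)\,\mathrm{OPT}(\delta)$ for every $\delta>0$.*

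Two features of the model deserve comment. First, divisible spending is needed only for unknown prices. If each arm's next price is known, the player can accumulate the shares in virtual accounts and run an evaluation once it is fully funded. Second, additivity cannot simply be dropped. Suppose the choice is between $0$ and $\min_i\mu_i$, where each $\mu_i\in[-1,1]$ is revealed at unit cost. If one arm has value $-1$ and the rest have value $1$, that arm alone is a certificate under any padding. A deterministic player may need $n$ queries to find it.

## 3 COST-AWARE OPTIMIZATION WITHOUT A HANDICAP

By Theorem 2.3(b) and Theorem 2.7, $\mathrm{OPT}(\delta)$ must sometimes be much larger than $\mathrm{OPT}(0)$. We give two settings in which the handicap can nevertheless be removed.

In the first, $V\subset\mathbb R^n$, $f(v)=\langle\mu,v\rangle$, and a query to arm $i$ costs $c_i$. Every arm is queried at least once. After $t$ queries, the estimate of $\mu_i$ has adversarial error at most $\gamma_i(t)$, where $\gamma_i$ is known and nonincreasing. Let $H_\epsilon(\mu)$ be the least value of $\sum_ic_it_i$ for which one candidate has regret at most $\epsilon$ throughout the box $\prod_i[\mu_i-\gamma_i(t_i),\,\mu_i+\gamma_i(t_i)]$.

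**Corollary 3.1.** *Suppose that an integer $k$ satisfies $\gamma_i(kt)\le\gamma_i(t)/8$ for all $i$ and $t$. For every $V$, $c$, $\mu$ and $\epsilon\ge0$, Algorithm 1 with Proposition 2.8(a) returns a candidate of regret at most $\epsilon$ at cost at most $2kH_\epsilon(\mu)$. Every player whose answer always has regret at most $\epsilon$ pays at least $H_\epsilon(\mu)$ on some instance with the same $\mu$.*

*Proof.* Query each arm once. Then run the algorithm on the running intersections of the error bars. After $t$ queries, the interval of arm $i$ contains $\mu_i$ and has length at most $2\gamma_i(t)$. Its $3$-padding therefore lies within $8\gamma_i(t)$ of $\mu_i$. So if $t^*$ attains $H_\epsilon(\mu)$, then $kt^*$ is a $(3,\epsilon)$-certificate. Theorem 2.7 with $\delta=3$ and $\theta=1$ bounds the total cost by
$$\sum_ic_i+2\sum_ic_i(kt_i^*-1)\le2kH_\epsilon(\mu).$$
For the lower bound, let every estimate equal $\mu_i$. The whole box is then consistent with the player's observations, so its answer must be valid throughout the box. □

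For power laws $\gamma_i(t)=A_it^{-\alpha_i}$ with $\alpha_i\ge\alpha$, we can take $k=\lceil8^{1/\alpha}\rceil$. The overhead then depends only on $\alpha$.

The second setting makes no assumption on convergence. The player and the clairvoyant must meet the same safety margin $\sigma$, which is drawn at random. The step from a handicap to a guarantee for most parameter values follows the loose competitiveness of Young (2002).

**Theorem 3.2.** *Fix an instance and $s,p\in(0,1]$. Suppose that the nonzero values of $\mathrm{OPT}(\sigma)$ for $\sigma\in[0,s]$ are finite and within a factor $N$ of each other. Draw $\sigma$ uniformly from $[0,s]$ and run Algorithm 1 with $\epsilon=0$ on the $\sigma$-padded sets. With probability at least $1-p$, it obtains a $(\sigma,0)$-certificate at cost at most*
$$\frac{8\log_2(4N)}{ps}\cdot\mathrm{OPT}(\sigma).$$
*For $s=1$ and $p=1/2$, no player can guarantee a ratio of $o(\log N)$.*

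The proof is in Appendix C. In the classical query model, each value is revealed by one unit-cost query, so $N\le n$. A single random margin thus lowers the ratio from order $n$ to order $\log n$ with constant probability, for every linear problem.

## 4 COST-AWARE BEST ARM IDENTIFICATION WITHOUT ERROR BARS

We return to the model of Ivkin et al. (2021). There are $n\ge2$ arms with query costs $c_1\le\dots\le c_n$ and a unique best arm $i^*$. The estimates converge, but no error bars are given. For $i\ne i^*$, let $m_i\ge1$ be the least integer such that arm $i$ looks strictly worse than $i^*$ at every common number of queries $t\ge m_i$. Set $m_{i^*}=\max_{i\ne i^*}m_i$. Under two conditions on the instance, their algorithm succeeds with budget $O(\log R)\sum_ic_im_i$, where $R$ is the maximum fidelity. Define
$$S_k=c_1+\dots+c_k,\qquad \rho(c)=1+\sum_{k=3}^n\frac{c_k}{S_k}.$$

**Theorem 4.1.** *For $H\ge S_n$, let $B(H)$ be the least budget with which a deterministic algorithm finds the best arm on all instances with $\sum_ic_im_i\le H$. Then*
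$$\rho(c)\,(H-S_n)\le B(H)\le\rho(c)\,H .$$

The proof is in Appendix D. The upper bound uses a cost-weighted form of Successive Rejects (Audibert et al., 2010).

For unit costs, $\rho(c)=\ln n+O(1)$. With $n=R$ and $H=2n$, the lower bound uses only fidelities up to $R$. So the factor $\log R$ of Ivkin et al. is necessary even when costs are known and equal. By Theorem 2.7, unknown and unequal costs cause no such factor once error bars are available.

## 5 CONCLUSION

For additive objectives with valid error bars, not knowing the costs and outcomes costs a deterministic player exactly a factor $1+1/\delta$ against a $\delta$-padded clairvoyant. Without error bars, best arm identification already costs the factor $\rho(c)$. The exact zero-error randomized ratio with padding remains open. It lies between $\lceil1/\delta\rceil$ and $1+1/\delta$.

# APPENDIX

## A RELATED WORK

**Cost-aware bandits.** Sequential Halving is due to Karnin et al. (2013). Jamieson & Talwalkar (2016) analyzed it for adversarial learning curves, and Ivkin et al. (2021) added costs. Kanarios et al. (2024) and Li & Cheung (2026) treat costs with stochastic rewards. The lower bound of Theorem 4.1 alters one arm of a base instance at a time, as Carpentier & Locatelli (2016) do in the stochastic setting. Chen et al. (2014) and Chen et al. (2017) study sums of stochastic arms. Independent errors partly cancel there, so their benchmark differs from ours. The pair in Proposition 2.8(c) is the one used by the CLUCB algorithm of Chen et al. (2014), which then samples only the most uncertain arm on which the pair disagrees.

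**Explorable uncertainty.** Kahan (1991) introduced the comparison with the cheapest query set. Constant ratios are known for problems that compare individual values, such as finding a minimum or a spanning tree (Erlebach et al., 2008). These extend to queries that return refined intervals (Gupta et al., 2016). For sums, the optimal ratio grows linearly with the size of the sets (Erlebach et al., 2016). Megow & Schlöter (2023) obtain a ratio polylogarithmic in the number of sets when values are independent and suitably balanced. Schlöter (2025) uses a form of resource augmentation for the offline knapsack query problem. For sorted lists without random access, the optimal deterministic ratio equals the number of lists (Fagin et al., 2003). Theorem 2.7 covers that problem when scores are summed.

**Origins of the technique.** Handicapping a clairvoyant is the resource augmentation of Kalyanasundaram & Pruhs (2000). Spending so that a fixed share goes toward every possible certificate is the idea behind witness sets (Bruce et al., 2005) and priced query strategies (Charikar et al., 2002; Cicalese & Laber, 2011). The function $h$ is the pairwise maximum regret used in preference elicitation (Boutilier et al., 2006). What we add is the padded benchmark, and the fact that an equilibrium of $h$ gives the optimal worst-case share for additive problems.

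## B PROOFS FOR THE PADDED SETTING

We say that an interval *collapses* when it shrinks to a point.

**Proof of Theorem 2.3(a).** Take $M\ge3$ candidates, each the sum of its own $M$ arms. Every interval starts as $[0,1/M]$, and $C_i(t)=t$. If $\epsilon>0$, we may rescale values and assume $\epsilon=1-2/M$.

The player cannot stop while all intervals are unchanged. Its output would give some candidate probability at most $1/M$. If that candidate has value $1$ and the others have value $0$, the regret is at least $1-1/M>\epsilon$.

Run the player with unchanged intervals until it has spent $B$, and let $s_i$ be its spending on arm $i$. Now define the instance so that arm $i$ stays unchanged until it collapses at fidelity $\lfloor s_i\rfloor+1$. The player pays at least $B$ on this instance. Let $v^*$ be the candidate whose arms received the least money, at most $B/M$ in total. Give its arms the value $1/M$ and all other arms the value $0$. Put
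$$k=\min\Big\{M,\Big\lfloor M\,\frac{1+\theta\epsilon}{1+\delta}\Big\rfloor\Big\}.$$
The clairvoyant collapses all arms of $v^*$. In each other candidate it collapses all but the $k$ arms with the largest $s_i$. Then $v^*$ has value exactly $1$, and every rival has padded value at most $k(1+\delta)/M\le1+\theta\epsilon$. Hence
$$\mathrm{OPT}(\delta,\theta\epsilon)\le B/M+(1-k/M)B+M^2 .$$
Divide by $B$, let $B\to\infty$, and then let $M\to\infty$. Since $\theta\epsilon\to\theta$, we get $1/\rho\le\max\{0,\frac{\delta-\theta}{1+\delta}\}$. □

**Proof of Theorem 2.3(b).** One candidate has the known value $\frac12(1-(n-1)\delta)\in(0,\frac12]$. The other is the sum of $n$ arms with initial interval $[0,1]$. Each arm collapses at fidelity $1$, and the costs $C_i(1)$ are independent exponentials with mean $1$. In one world all arms have value $1$, and in a second world all have value $0$.

Fix the player's coins. Before the first collapse it behaves identically in both worlds. Its total spending $X$ at the first collapse is exponential with mean $1$, however the money is split. Let $T\in[0,\infty]$ be the spending at which it would stop if it saw no collapse.

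If $X>T$, its answer is wrong in one of the worlds, so $\mathbb P[X>T]\le2\beta$. Its expected cost in the first world is therefore at least
$$\mathbb E\min(X,T)=\mathbb E[1-e^{-T}]=\mathbb P[X\le T]\ge1-2\beta .$$
In that world, one collapse raises the padded lower bound on the sum to $1-(n-1)\delta$, which certifies it. So $\mathrm{OPT}(\delta)=\min_iC_i(1)$, which has mean $1/n$. Some realization of the costs gives the claimed ratio. □

**Proof of Proposition 2.8.** In the interval model,
$$d_i(u,v)=w_i|u_i-v_i|,\qquad h(u,v)=\langle x,u-v\rangle+\tfrac12d(u,v). \tag{2}$$

(a) By (2), maximality of the pair gives $h(v,b)\le h(a,b)$ and $h(v,a)\le h(b,a)$ for all $v$. Adding these gives (1). They also bound the regrets of $b$ and $a$ by $h(a,b)$ and $h(b,a)$. These two known numbers sum to $D$, so the smaller is at most $\epsilon$.

(b) Call the concave function $\Phi$. Draw $a$ and $b$ independently from a distribution on $V$ with mean $q$. For every $v\in V$,
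$$\mathbb E\,h(v,b)=\sum_i\big[v_i(1-q_i)r_i-(1-v_i)q_i\ell_i\big]=\langle\nabla\Phi(q),v\rangle-\langle q,\ell\rangle .$$
Optimality of $q$ gives $\langle\nabla\Phi(q),v\rangle\le\langle\nabla\Phi(q),q\rangle$, so $\mathbb E\,h(v,b)\le\mathbb E\,h(a,b)$. By symmetry, (1) follows. Finally, $\mathbb P[a_i\ne b_i]=2q_i(1-q_i)$.

(c) For fixed $a$, the map $v\mapsto h(v,a)$ is affine on $\{0,1\}^n$, so $b$ is found by linear optimization. If $h(b,a)=0$, nothing can beat $a$. Otherwise put $D=d(a,b)$. By (2) and the choice of $a$, we have $0<h(b,a)\le D/2$.

Fix a cheapest $(\delta,0)$-certificate, with candidate $v^*$. Split the arms with $a_i\ne b_i$ into those where $v^*$ agrees with $b$ and those where it agrees with $a$. Let $y$ and $z$ be their total interval lengths, so $y+z=D$. Let $y_F$ and $z_F$ be the parts due to paid-up arms. Checking each coordinate gives
$$h(v^*,b)=h(v^*,a)+h(a,b)-y .$$
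Since $h(v^*,a)\le h(b,a)$, Lemma 2.6 yields
$$(1+\delta)y_F\le h(v^*,a)\le D/2,\qquad(1+\delta)z_F\le h(v^*,b)\le D-y=z .$$
One of $y,z$ is at least $D/2$. In either case, $(y-y_F)+(z-z_F)\ge\frac{\delta}{1+\delta}\cdot\frac D2$. So at least the share $\frac{\delta}{2(1+\delta)}$ goes to arms that are not paid up, and we conclude as in Theorem 2.7. □

## C PROOF FOR THE RANDOM MARGIN

**Proof of Theorem 3.2.** *Upper bound.* A fidelity vector is a $(\delta,0)$-certificate for $v^*$ exactly when $h(u,v^*)+\delta d(u,v^*)\le0$ for all $u$ at those fidelities. Padding by $\sigma$ replaces $h$ by $h+\sigma d$ and $d$ by $(1+2\sigma)d$. So a $(\delta,0)$-certificate of the padded instance is a $(\sigma+\delta(1+2\sigma),0)$-certificate of the original, and conversely. Since $\sigma\le1$, Theorem 2.7 bounds the cost by
$$(1+3/\xi)\,\mathrm{OPT}(\sigma+\xi)\qquad\text{for every }\xi>0 .$$
By the proof of Observation 2.2, the algorithm holds a $(\sigma,0)$-certificate when it stops.

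The function $\mathrm{OPT}$ is nondecreasing. So $[0,s]$ splits into at most $\log_2(4N)$ intervals, on each of which it is zero or varies by a factor of at most $2$. Set $\xi=ps/\log_2(4N)\le1$. With probability at least $1-p$, the points $\sigma$ and $\sigma+\xi$ lie in the same interval. The cost is then at most $(8/\xi)\,\mathrm{OPT}(\sigma)$.

*Lower bound.* Take $L$ groups of $L$ arms. Every arm starts at $[0,1]$ and collapses to $1$. In group $j$, the collapse costs are independent exponentials with mean $2^j$. A candidate is any subset of the groups, and group $j$ contributes the sum of its arms plus a known bonus $j-1$. The full set is the unique optimum. If $k_j$ arms have collapsed in group $j$, we have a $(\sigma,0)$-certificate exactly when
$$j-1+k_j-\sigma(L-k_j)\ge0\qquad\text{for all }j .$$

Fix $\sigma\in(0,1]$ and let $J=\lceil\sigma L\rceil$. Every certificate has $k_J\ge1$. A player's spending on group $J$ until its first collapse there is exponential with mean $2^J$. So the player pays at least $2^J/10$ with probability at least $0.9$.

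On the other hand, $k_j=\max\{0,J-j+1\}$ is a certificate. To collapse $r$ arms in group $j$, the clairvoyant takes the cheapest arm in each of $r$ disjoint blocks of size $\lfloor L/r\rfloor\ge L/(2r)$. This costs at most $2^{j+1}r^2/L$ in expectation. Hence
$$\mathbb E\,\mathrm{OPT}(\sigma)\le\sum_{r\ge1}2^{J-r+2}r^2/L=24\cdot2^J/L .$$
By Markov's inequality, the player's ratio is at least $L/2400$ with probability at least $0.8$.

The sum of all collapse costs has mean at most $L2^{L+1}$, and their minimum is exponential with rate at most $L$. So with probability at least $1-2^{1-L}$, the instance satisfies the hypothesis with $N=L^22^{3L+1}$. Now average over $\sigma$. For large $L$, some fixed instance has $\log N=O(L)$ and forces a ratio of at least $L/2400$ with probability above $1/2$. □

## D PROOF FOR THE SETTING WITHOUT ERROR BARS

**Proof of Theorem 4.1.** *Upper bound.* Start with $A=[n]$, and write $c(A)=\sum_{i\in A}c_i$. While $|A|>1$, bring every arm of $A$ to $t=\lfloor H/c(A)\rfloor\ge1$ queries and remove an arm with the lowest estimate. If $i^*$ were removed, every $i\in A$ would have $m_i\ge t+1$. This would give $\sum_ic_im_i\ge(t+1)c(A)>H$, so the best arm survives.

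List the costs as $c_1',\dots,c_n'$ in reverse order of removal, with the survivor first, and let $S_k'$ be their prefix sums. Arm $k\ge2$ receives at most $H/S_k'$ queries, and the survivor receives at most $H/S_2'$. The total cost is at most
$$H\Big(1+\sum_{k\ge3}c_k'/S_k'\Big).$$
We claim that the increasing order maximizes this expression. Swapping positions $1$ and $2$ changes nothing. At positions $2$ and $3$, it is best to put the larger cost last. For a later adjacent pair with costs $x\le y$, preceded by total cost $S$, the increasing order gains
$$(y-x)\left(\frac1{S+x+y}-\frac S{(S+x)(S+y)}\right)\ge0 .$$
So the cost is at most $\rho(c)H$.

*Lower bound.* In the base instance, every estimate of arm $i$ equals $-i$. All $m_i$ equal $1$, so the algorithm must return arm $1$. Put $T_k=\lfloor(H-S_n)/S_k\rfloor+1$ for $k\ge2$, and $T_1=T_2$.

For $k\ge2$, alter the base instance so that arm $k$ jumps to $0$ from query $T_k$ on. Arm $k$ is now best, with $m_i=T_k$ for $i\le k$ and $m_i=1$ for $i>k$. Thus
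$$\sum_ic_im_i=S_n+(T_k-1)S_k\le H .$$
For $k=1$, let arm $1$ fall to $-5/2$ from query $T_1$ on. Arm $2$ is now best, and the sum is $S_n+(T_2-1)S_2\le H$.

If the algorithm queried some arm $k$ fewer than $T_k$ times in the base instance, it would also return arm $1$ in the $k$-th altered instance, which is wrong. So it pays at least $\sum_kc_kT_k\ge\rho(c)(H-S_n)$. □
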